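# When Is an Adjusted Combination of Discrete $p$-Values Uniformly Most Powerful?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contador and Wu combine independent discrete $p$-values by adding their Wasserstein-adjusted transforms. For geometric data, Fisher's and Pearson's transforms then reproduce the uniformly most powerful (UMP) test at every null value. We determine all exponential families on consecutive integers for which some transform does this. They are the geometric families, the discrete normal families, and the families with at most three support points. For every other family, there is a fixed fraction of Pitman efficiency that each transform loses at some null value. The discrete normal family has a unique optimal transform, and it is not Stouffer's. It is built from a theta function and moves from Stouffer's transform to Edgington's as the data become coarser. If the studies may have different null values, only two optimal pairs remain: this transform with discrete normal data, and Edgington's with binary data. The classification is also a grouped-data analogue of the Dynkin–Ferguson theorem on exponential location families.

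**Keywords**: Meta-Analysis, Discrete $p$-Values, Exponential Families, Discrete Normal Distribution, Functional Equations.

## 1. Introduction

A meta-analysis often replaces the data of $n$ independent studies by their $p$-values and rejects the global null for small values of $\sum_j G^{-1}(P_j)$, where $G$ is a continuous distribution function. Up to sign and scale, the methods of Fisher, Pearson, George, Stouffer and Edgington all have this form.

A discrete $p$-value takes values $F_i$ with null probabilities $F_i-F_{i-1}$. Extending Lancaster's correction [13], Contador and Wu [7, 8] replace $G^{-1}(F_i)$ by
$$
\frac{1}{F_i-F_{i-1}}\int_{F_{i-1}}^{F_i}G^{-1}(u)\,du. \tag{1}
$$
This choice brings the null law of the summand as close as possible to $G$ in Wasserstein distance.

Sometimes the passage to $p$-values costs no power. Birnbaum [2] showed that every monotone rule for continuous $p$-values is optimal against some alternative, and Heard and Rubin-Delanchy [11] matched the classical rules to familiar models. Fisher's and Pearson's methods are UMP for an exponential rate, and Stouffer's is UMP for a normal mean. In these examples one transform works for *every* null value, which is what is needed to invert the test into a confidence bound. Section 4 of [8] gives a discrete example with the same property, the geometric family.

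This paper asks which other discrete examples exist, allowing any transform $G$. In particular, does Stouffer's method for normal data have a discrete counterpart? Table 1 gives the complete answer for exponential families on consecutive integers.

**Table 1.** Adjusted combinations of left-sided $p$-values that are UMP at every null value.

| Family | Studies share a null value | Null values may differ |
|---|---|---|
| Two points | every method | Edgington only |
| Three points | an explicit method; no classical one | none |
| Geometric on $\{0,1,\dots\}$ | Pearson only | none |
| Geometric on $\{\dots,-1,0\}$ | Fisher only | none |
| Discrete normal | theta method only | theta method only |
| Any other | none | none |

There are three contributions. First, we prove that this list is complete, and that it does not grow if one asks only for worst-case Pitman efficiency arbitrarily close to one. Second, we construct the two new kinds of optimal method. The main difficulty is to show that their transforms are increasing. Third, we identify the pairs that remain optimal when the null values differ between studies.

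The closest earlier characterization is that of Dynkin [9] and Ferguson [10]: a location family is a one-parameter exponential family only if it is of normal or log-gamma type. Borges and Pfanzagl [4] extended this to families generated by any group acting on the sample space. Our problem is equivalent to asking when a log-concave location family becomes exponential *after grouping* into intervals. The shifts no longer act on the observations, so those theorems do not apply, and the answer is different. Other characterizations through tail probabilities or $p$-values are given by Letac [14] and by Bar-Lev and Hoessly [1]. They do not concern combination tests.

Section 2 reduces optimality to a functional equation, and Section 3 states the results. Section 4 applies them to two examples from [8], and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Testing Procedure

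### 2.1 Count Families and Adjusted Statistics

Let $\mathcal K$ be a finite or infinite set of at least two consecutive integers. A *count family* has probabilities
$$
p_\theta(k)=\frac{c_ke^{\theta k}}{M(\theta)},\qquad M(\theta)=\sum_{k\in\mathcal K}c_ke^{\theta k},\qquad c_k>0 .
$$
The parameter ranges over the interior $\Theta$ of $\{M<\infty\}$, assumed nonempty. Translating $\mathcal K$, or multiplying $c_k$ by $Ae^{Bk}$, only relabels the family. Up to these changes, a family is

- *geometric* if $c_k=1$ on a half-line;
- *discrete normal* if $c_k=e^{-wk^2/2}$ on $\mathbb Z$, for some $w>0$.

Write $\mu_\theta$ for the mean, $F_\theta$ for the distribution function, and $\mathcal K^\circ$ for $\mathcal K$ without its largest element, if it has one. For $k\in\mathcal K^\circ$, put
$$
D_\theta(k)=-\partial_\theta F_\theta(k)=-\mathbb E_\theta\big[(X-\mu_\theta)1\{X\le k\}\big]>0 . \tag{2}
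$$

We observe independent $X_j\sim p_{\theta_j-\eta}$, $j=1,\dots,n$, with given null values $\theta_j$, and test $\eta=0$ against $\eta>0$. The $p$-values are $P_j=F_{\theta_j}(X_j)$. Right-sided tests are covered by replacing $X$ with $-X$.

A *method* is a continuous, strictly increasing, square-integrable quantile function $q=G^{-1}$ on $(0,1)$. We centre it so that $\int_0^1q=0$, and we identify methods that differ by a positive factor. Its *profile* is the strictly concave function
$$
I(u)=-\int_0^u q(v)\,dv .
$$
The classical profiles are $-u\log u$ (Fisher), $-(1-u)\log(1-u)$ (Pearson), the sum of these two (George), $\varphi(\Phi^{-1}(u))$ (Stouffer), and $u(1-u)$ (Edgington).

By (1), the adjusted combination statistic is
$$
S=\sum_{j=1}^n z_{\theta_j}(X_j),\qquad z_\theta(k)=-\frac{I(F_\theta(k))-I(F_\theta(k-1))}{p_\theta(k)} .
$$
Summing over $k$ gives $\mathbb E_\theta z_\theta(X)=0$ and
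$$
I(F_\theta(k))=-\mathbb E_\theta\big[z_\theta(X)1\{X\le k\}\big]. \tag{3}
$$

### 2.2 Optimality and Efficiency

Let $\Theta_0\subseteq\Theta$. A method is *UMP on $\Theta_0$* if, for every $n$ and all $\theta_1,\dots,\theta_n\in\Theta_0$, each test $\{S\le t\}$ is UMP among all tests of the same size, randomized or not. This property concerns how $S$ orders the samples. It does not depend on how the critical value is approximated.

**Lemma 1.** *A method is UMP on $\Theta_0$ if and only if there is one constant $r>0$ such that $z_\theta(k)=r(k-\mu_\theta)$ for all $\theta\in\Theta_0$ and $k\in\mathcal K$.*

At a single null value this can always be arranged: take $G$ to be the null law of $X$ plus an independent uniform variable on $(-\frac12,\frac12)$. We call a method *optimal for the family* if it is UMP on $\{\theta\}$ for every $\theta\in\Theta$. By Lemma 1, (2) and (3), this holds exactly when
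$$
I(F_\theta(k))=r(\theta)\,D_\theta(k)\qquad(\theta\in\Theta,\ k\in\mathcal K^\circ) \tag{4}
$$
for some positive function $r$.

To measure departures from optimality, let
$$
e(G,\theta)=\mathrm{Corr}_\theta^2\big(z_\theta(X),X\big).
$$
Suppose all $\theta_j=\theta$ and $\eta=a/\sqrt n$. By Le Cam's third lemma, a test $\{S\le t_n\}$ of asymptotic size $\alpha$, such as the moment-matched test of [8], has limiting power
$$
\Phi\Big(\Phi^{-1}(\alpha)+a\sqrt{e(G,\theta)\,\mathrm{Var}_\theta X}\Big).
$$
Thus $e(G,\theta)$ is its Pitman efficiency relative to the UMP test.

## 3. The UMP Combinations

### 3.1 Classification of the Families

**Theorem 1.** *For a count family, the following are equivalent.*

*(a) Some method is optimal for the family.*

*(b) $\sup_G\inf_{\theta\in\Theta}e(G,\theta)=1$, where the supremum is over all methods.*

*(c) There are a distribution function $H$ with log-concave density, thresholds $b_k$, and a function $\tau$ such that*
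$$
F_\theta(k)=H(b_k-\tau(\theta))\qquad(\theta\in\Theta,\ k\in\mathcal K^\circ).
$$

*(d) The family has at most three support points, or is geometric, or is discrete normal.*

The excluded families include the Poisson, the binomial with at least three trials, and the negative binomial with shape other than one. For each of them there is an $\varepsilon>0$ such that every method has efficiency below $1-\varepsilon$ at some null value.

The link between (a) and (c) rests on two known ideas. Averaged scores are locally optimal for tied or grouped data [6], and a density $h$ is log-concave exactly when $h\circ H^{-1}$ is concave [3]. The new part of the theorem is the equivalence with (d).

### 3.2 Discrete Normal Data

The discrete normal law is used, for example, to privatize published counts [5]. To construct its optimal method, we need the following inequality.

**Lemma 2.** *Let $X$ be a sum of $N$ independent Bernoulli variables with log odds $\theta+a_1,\dots,\theta+a_N$. For each integer $0\le k<N$, the function $\theta\mapsto-\partial_\theta\mathbb P_\theta(X\le k)$ is log-concave.*

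For $w>0$, consider the ratio of a partial theta series to the complete one,
$$
U_w(\theta)=\frac{\sum_{k\le0}e^{-wk^2/2+\theta k}}{\sum_{k\in\mathbb Z}e^{-wk^2/2+\theta k}} .
$$
It decreases from $1$ to $0$. Define the *theta method* $q_w$ by
$$
q_w\big(U_w(\theta)\big)=\frac{U_w''(\theta)}{U_w'(\theta)},\qquad\theta\in\mathbb R. \tag{5}
$$

**Theorem 2.** *The function $q_w$ is a method, and it is the only optimal method for the discrete normal family with parameter $w$. It differs from all five classical methods. For each $u\in(0,1)$,*
$$
\lim_{w\to0}\sqrt w\,q_w(u)=\Phi^{-1}(u),\qquad \lim_{w\to\infty}q_w(u)=2u-1 .
$$

Stouffer's and Edgington's methods are therefore the two ends of one family of exactly optimal methods.

### 3.3 Geometric and Three-Point Data

Every three-point family can be relabelled to have weights $(1,c,1)$ on $\{0,1,2\}$, with $c=c_1/\sqrt{c_0c_2}$.

**Theorem 3.** *(i) The only optimal method for the geometric family on $\{0,1,\dots\}$ is Pearson's. For the reflected family it is Fisher's.*

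*(ii) Let $c>0$ and $a=1/(2+c)$. The family with weights $(1,c,1)$ has an optimal method with $q(1-u)=-q(u)$ and $q(u)=2u-1$ on $[a,1-a]$. None of the five classical methods is optimal for this family.*

The method in (ii) agrees with Edgington's in the middle of the unit interval. Its tails are given by the explicit recursion (A6).

By Theorems 1–3, the geometric example of [8] is the only case with more than two support points in which a classical method is optimal.

### 3.4 Non-Identically Distributed $p$-Values

When null values differ, the adjustment must also give all studies the same weight $r(\theta)$.

**Theorem 4.** *A method is UMP on all of $\Theta$ if and only if either the family has two support points and the method is Edgington's, or the family is discrete normal and the method is $q_w$.*

## 4. Application: Rare Variants and Circular Data

Consider the case-control setting of [8, Section 5], with $n_1$ cases, $n_0$ controls, and $m\le\min(n_0,n_1)$ carriers of a variant. The number of carriers among the cases follows the count family with $c_k=\binom{n_1}{k}\binom{n_0}{m-k}$, where $\theta$ is the log odds ratio. A confidence bound for a common odds ratio requires a test at every $\theta$.

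- For $m=1$, adding mid-$p$-values is UMP even if the case-control ratios differ between studies. No other method has this property.
- For $m=2$ and common sample sizes, Theorem 3 gives an optimal method, with $c=2\sqrt{n_0n_1/((n_0-1)(n_1-1))}$.
- For $m\ge3$, no optimal method exists.

The circular example of [8, Section 4.2] uses $N$ equally spaced points, with $N$ odd, and has weights $(1,2,\dots,2)$. At the uniform null, the unadjusted Edgington statistic is UMP. The adjusted values, however, are $1/(2N),2/N,4/N,\dots$, which are not equally spaced when $N\ge5$. By Lemma 1, the adjusted statistic is then not exactly UMP. For $N\ge7$, Theorem 1 shows that no method is optimal for the whole family.

## 5. Discussion

Beyond three support points, an adjusted combination can be exactly optimal only for the discrete versions of the exponential and normal laws. The first keeps the transform of its continuous counterpart, while the second needs a new one.

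The efficiency gap for the other families is obtained by compactness, and we do not determine its size. The binomial simulations in [8] suggest that it can be small.

Our results concern one-sided tests, consecutive integer supports and adjusted statistics. The unadjusted problem has a different answer. For example, if $c_k=1$ for $k\ge1$ and $c_0$ is arbitrary, then $\log(1-F_\theta(k))$ is affine in $k$, so the unadjusted Pearson statistic is UMP at every null value.

## Appendix A. Proofs of Mathematical Results

A *solution* will mean any positive concave function $I$ on $(0,1)$ that satisfies (4). If $I$ is a solution for $X$, then $I(1-\cdot)$ is a solution for $-X$.

### Proof of Lemma 1

The likelihood ratio is a strictly decreasing function of $\sum_jX_j$. Sufficiency therefore follows from the Neyman–Pearson lemma.

For necessity, note that each $z_\theta$ is strictly increasing. Suppose that for some $\theta,\theta'\in\Theta_0$ two increments differ:
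$$
\Delta=z_\theta(k+1)-z_\theta(k)>\Delta'=z_{\theta'}(l+1)-z_{\theta'}(l).
$$
Choose $N$ with $N\Delta>(N+1)\Delta'$. Take $N$ studies with null value $\theta$ and $N+1$ with null value $\theta'$. Let $\omega$ be the sample equal to $k$ in the first group and $l+1$ in the second. Let $\omega'$ be equal to $k+1$ and $l$, respectively.

The test $\{S\le S(\omega)\}$ rejects at $\omega$ and accepts at $\omega'$. Yet $\omega'$ has the smaller total, and hence the larger likelihood ratio. Moving a small amount of null rejection probability from $\omega$ to $\omega'$ preserves the size and increases the power.

All increments must therefore equal one constant $r$. The identity $\mathbb E_\theta z_\theta(X)=0$ fixes the intercept. ∎

### Proof of Theorem 1

**Step 1: (a) implies (b), and (b) implies that a solution exists.** The first implication follows from Lemma 1.

Assume (b), and choose methods $G_m$ with $\inf_\theta e(G_m,\theta)\to1$. Scale their profiles so that $I_m(1/2)=1$. Concavity gives
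$$
2\min(u,1-u)\le I_m(u)\le2 ,
$$
so a subsequence converges on $(0,1)$ to a positive concave function $I$.

Fix $\theta$. Let $Z_m$ be the adjusted variable for $G_m$, and put $r_m=\mathrm{SD}_\theta(Z_m)/\mathrm{SD}_\theta(X)$. The correlation of $Z_m$ and $X$ is positive and tends to one, so $Z_m/r_m\to X-\mu_\theta$ in $L^2$. By (2) and (3),
$$
I_m(F_\theta(k))/r_m\to D_\theta(k)\qquad(k\in\mathcal K^\circ).
$$
Along the subsequence, $r_m$ thus has a finite positive limit, and $I$ satisfies (4).

**Step 2: a solution exists if and only if (c) holds.** Given a solution, let $L(u)=\int_{1/2}^udv/I(v)$. By (4), $\partial_\theta L(F_\theta(k))=-1/r(\theta)$ for every $k\in\mathcal K^\circ$. Hence
$$
L(F_\theta(k))=b_k-\tau(\theta),\qquad \tau'=1/r>0, \tag{A1}
$$
with $b_k$ strictly increasing. The distribution function $H=L^{-1}$ has density $h=I\circ H$ on the range of $L$. The right derivative of $\log h$ is $I'_+\circ H$, which is nonincreasing. This proves (c).

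Conversely, under (c), the function $I=h\circ H^{-1}$ is positive and concave by the same computation. Differentiating $\tau(\theta)=b_k-H^{-1}(F_\theta(k))$ gives (4).

Steps 3–5 show that the existence of a solution implies (d).

**Step 3: finite support.** Suppose $\mathcal K=\{0,\dots,m\}$ with $m\ge3$. For $k=0,1,2$,
$$
-\log F_\theta(k)\sim(m-k)\theta\quad(\theta\to\infty),\qquad
-\log(1-F_\theta(k))\sim(k+1)|\theta|\quad(\theta\to-\infty).
$$
As $\theta\to\infty$, both $b_0-\tau(\theta)$ and $b_1-\tau(\theta)$ tend to $L(0+)$. Therefore $L(0+)=-\infty$, and similarly $L(1-)=\infty$.

Put $d_k=b_{k+1}-b_k$ and $\lambda(t)=\log(-\log H(t))$. For $k=0,1$, substituting $t=b_k-\tau(\theta)$ gives
$$
\lambda(t)-\lambda(t+d_k)\to\log\frac{m-k}{m-k-1}\qquad(t\to-\infty).
$$
Since $\lambda$ is continuous, summing these increments shows that $\lambda(t)/|t|\to d_k^{-1}\log\frac{m-k}{m-k-1}$. The two values of $k$ must give the same limit, so
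$$
\frac{d_1}{d_0}=\frac{\log\frac{m-1}{m-2}}{\log\frac{m}{m-1}}>1 .
$$
The same argument for $\log(-\log(1-H(t)))$ as $t\to\infty$ gives
$$
\frac{d_1}{d_0}=\frac{\log(3/2)}{\log2}<1 ,
$$
a contradiction.

**Step 4: support on a half-line.** After relabelling and reflection, assume $\mathcal K=\{0,1,\dots\}$ and $c_0=1$. Put $x=e^\theta$ and
$$
C(x)=\sum_{i\ge0}c_ix^i,\qquad T_k(x)=\frac1{C(x)}\sum_{i\ge k}c_ix^i=c_kx^k+\cdots\qquad(k\ge1).
$$
All $T_k$ are analytic on one disc about zero, and $T_1$ is locally invertible. Let $g_k=T_k\circ T_1^{-1}$, which vanishes to order $k$ at zero. For small $u>0$, (A1) gives
$$
L(1-g_k(u))=L(1-u)+b_{k-1}-b_0 .
$$
Translations commute, so $g_k\circ g_2=g_2\circ g_k$ for small positive $u$, and hence as analytic germs.

We use Böttcher's theorem [15, Theorem 9.1]: if $g(u)=\gamma u^2+\cdots$ is analytic near zero and $\gamma\ne0$, there is an analytic germ $\psi(y)=y/\gamma+\cdots$ with $g(\psi(y))=\psi(y^2)$. Apply it to $g_2$, and put $A=\psi'(0)>0$.

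Write $\psi^{-1}\circ g_k\circ\psi(y)=y^k\chi(y)$, where $\chi(0)\ne0$. Commutation becomes $\chi(y^2)=\chi(y)^2$. Thus $\chi(0)=1$, and comparing the first nonconstant term shows that $\chi\equiv1$.

Set $y=y(x)=\psi^{-1}(T_1(x))=\rho x+\cdots$, where $\rho=c_1/A$. We have shown that $T_k(x)=\psi(y^k)$ near zero. By analytic continuation, this holds on one small disc for all $k$, and we may assume $|y|<1$ there. Consequently
$$
\frac{c_kx^k}{C(x)}=\psi(y^k)-\psi(y^{k+1})\qquad(k\ge1).
$$
The coefficient of $x^k$ gives $c_k=A\rho^k$. Fix a small $x\neq0$, divide by $Ay^k$, and let $k\to\infty$:
$$
(\rho x/y)^k\to C(x)(1-y)\ne0 .
$$
This forces $y=\rho x$ and $C(x)=1/(1-\rho x)$. The family is geometric.

**Step 5: support $\mathbb Z$.** Put $q=-I'_+$, a nondecreasing function. By (4), the chord of $I$ over $[F_\theta(k-1),F_\theta(k)]$ has slope $-r(\theta)(k-\mu_\theta)$. Concavity gives
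$$
r(\theta)(k-\mu_\theta)\le q(F_\theta(k))\le r(\theta)(k+1-\mu_\theta). \tag{A2}
$$

*The function $r$ is constant.* If $\theta<\theta'$, then $F_{\theta'}(k)<F_\theta(k)$, so
$$
r(\theta')(k-\mu_{\theta'})\le r(\theta)(k+1-\mu_\theta)\qquad(k\in\mathbb Z).
$$
Letting $k\to\infty$ and $k\to-\infty$ gives $r(\theta')=r(\theta)$. Rescale $I$ so that $r=1$, and take $\tau(\theta)=\theta$.

*The parameter space is $\mathbb R$.* As $k\to\infty$, $b_k-\theta\to L(1-)$ for every $\theta\in\Theta$, so this limit is infinite. The same holds at the other end. Hence $H$ has full support and $b_k\to\pm\infty$ as $k\to\pm\infty$.

The nondecreasing function $\ell=q\circ H=-(\log h)'_+$ satisfies
$$
k-\mu_\theta\le\ell(b_k-\theta)\le k+1-\mu_\theta . \tag{A3}
$$
In particular $\ell(\pm\infty)=\pm\infty$, so a variable $W\sim H$ has all exponential moments. Fix $\theta<\theta'$ in $\Theta$. For $t\in[b_k,b_{k+1}]$, (A3) gives
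$$
\ell(t-\theta)-\ell(t-\theta')\le2+\mu_{\theta'}-\mu_\theta .
$$
The bound does not depend on $k$, so $|\ell(t)|=O(1+|t|)$.

Define $X=k$ when $b_{k-1}<W+\theta\le b_k$. Then $X\sim p_\theta$, and $|X-\mu_\theta-\ell(W)|\le1$ by (A3). Thus $X$ has all exponential moments, and $\Theta=\mathbb R$.

*The thresholds are equally spaced.* We now have
$$
\frac{c_ke^{k\theta}}{M(\theta)}=\int_{b_{k-1}}^{b_k}h(t-\theta)\,dt\qquad(\theta\in\mathbb R). \tag{A4}
$$
Consider the functions
$$
N(s)=\int_{\mathbb R}\frac{e^{s\theta}}{M(\theta)}\,d\theta,\qquad \hat h(s)=\int_{\mathbb R}e^{-st}h(t)\,dt,\qquad E_k(s)=\int_{b_{k-1}}^{b_k}e^{st}\,dt .
$$
All are entire and not identically zero. For $N$, this uses $M(\theta)\ge c_je^{j\theta}$ for every $j\in\mathbb Z$. Multiplying (A4) by $e^{s\theta}$ and integrating gives $c_kN(s+k)=\hat h(s)E_k(s)$. The meromorphic function $R(s)=N(s+1)/N(s)$ therefore satisfies
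$$
R(s+k)=\frac{c_k}{c_{k+1}}\,\frac{E_{k+1}(s)}{E_k(s)}\qquad(k\in\mathbb Z).
$$
The zeros of $E_k$ are the nonzero integer multiples of $2\pi i/(b_k-b_{k-1})$. Every zero or pole of $R$ must thus lie on the line $\operatorname{Re}s=k$, for every $k$ at once. So $R$ has neither zeros nor poles. It follows that $E_k$ and $E_{k+1}$ have the same zeros, and $b_k-b_{k-1}$ is a constant $w>0$.

Now (A4) gives $p_w(k+1)=p_0(k)$. Hence $c_{k+1}/c_k$ is a constant multiple of $e^{-wk}$, and the family is discrete normal.

**Step 6: (d) implies (a).** On two points every increasing function is affine, so every method is optimal by Lemma 1. The other cases are the existence statements of Theorems 2 and 3. Their proofs below do not use this step. ∎

### Proof of Lemma 2

Write $X=\sum_m\xi_m$, with success probabilities $\pi_m$, mean $\mu$, probability function $p$, and variance $V=\sum_m\pi_m(1-\pi_m)$. Primes denote derivatives in $\theta$. Since $\pi_m'=\pi_m(1-\pi_m)$, the function in question is
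$$
D=\sum_m\pi_m(1-\pi_m)\,\mathbb P(X-\xi_m=k).
$$
By sufficiency of $X$, the probabilities
$$
\alpha_m=\mathbb P(\xi_m=1\mid X=k+1),\qquad \beta_m=\mathbb P(\xi_m=0\mid X=k)
$$
do not depend on $\theta$. In terms of them,
$$
D=p(k+1)A=p(k)B,\qquad A=\sum_m\alpha_m(1-\pi_m),\qquad B=\sum_m\beta_m\pi_m .
$$
Since $\sum\alpha_m=k+1$ and $\sum(1-\beta_m)=k$, we have $A\ge k+1-\mu$ and $B\ge\mu-k$. Hence $A+B\ge1$.

Both $-A'$ and $B'$ lie in $(0,V]$. Also, $B/A=p(k+1)/p(k)$ is proportional to $e^\theta$. If $x=-A'/A$, it follows that $B'/B=1-x$ and $0<x<1$. Therefore
$$
x(1-x)\le x(1-x)(A+B)=(1-x)(-A')+xB'\le V .
$$
Finally, $A''=\sum\alpha_m\pi_m(1-\pi_m)(2\pi_m-1)\le-A'$, and $(\log p(k+1))''=-V$. Thus
$$
(\log D)''=-V+A''/A-x^2\le-V+x(1-x)\le0 .\qquad∎
$$

### Proof of Theorem 2

**Log-concavity.** Jacobi's triple product identity gives
$$
M(\theta)=\prod_{m\ge1}(1-e^{-mw})\big(1+e^{\theta-(m-1/2)w}\big)\big(1+e^{-\theta-(m-1/2)w}\big).
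$$
Hence $X$ has the law of $\sum_{m\ge1}(\xi_m+\tilde\xi_m-1)$, where $\xi_m$ and $\tilde\xi_m$ are independent Bernoulli variables with log odds $\theta-(m-\frac12)w$ and $\theta+(m-\frac12)w$. This is a form of Kemp's representation [12].

The partial sums $X_N$ converge to $X$ in $L^2$ and eventually equal it almost surely. Therefore
$$
-\partial_\theta\mathbb P_\theta(X_N\le0)=\mathrm{Cov}_\theta(X_N,1\{X_N>0\})\to D_\theta(0).
$$
By Lemma 2, $D_\theta(0)=-U_w'(\theta)$ is log-concave in $\theta$. Its integral is one, so it vanishes at $\pm\infty$ and its logarithm is not affine. That logarithm is real-analytic, so its derivative $U_w''/U_w'$ is strictly decreasing. Thus (5) defines a continuous, strictly increasing function.

**Optimality.** Define $I_w(F_\theta(0))=D_\theta(0)$. Then $I_w'=-q_w$ and $I_w(0+)=I_w(1-)=0$. Since $p_{\theta+w}(k+1)=p_\theta(k)$,
$$
I_w(F_\theta(k))=I_w(F_{\theta-kw}(0))=D_{\theta-kw}(0)=D_\theta(k).
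$$
This is (4) with $r=1$. Applying (A2) at $\theta=0$, where $\mu_0=0$, gives
$$
|q_w(u)-F_0^{-1}(u)|\le1 . \tag{A5}
$$
Hence $q_w$ is square-integrable, and it is an optimal method.

**Uniqueness.** By Step 5, every solution has constant $r$. Equation (4) at $k=0$ then determines $I$ up to a positive factor.

**Comparison with the classical methods.** By (A5), the law with quantile function $q_w$ is unbounded and has all exponential moments. Of the classical methods, only Stouffer's has both properties. If $I_w$ were Stouffer's profile, (A1) would make $D_\theta(0)$ a normal density in $\theta$. This is impossible, because $D_\theta(0)$ extends to a meromorphic function with period $2\pi i$.

**Limits.** As $w\to0$, Riemann sums show that $\sqrt wX$ converges in law to $\mathcal N(0,1)$ under $\theta=0$. The first limit follows from (A5).

For the second limit, put $\theta=w/2+t$, so that the weights become $e^{-wk(k-1)/2+tk}$. As $w\to\infty$, dominated convergence shows that $U_w(w/2+t)$ and its first two derivatives converge to those of $U(t)=1/(1+e^t)$. Since $U''/U'=2U-1$ and each $q_w$ is increasing, $q_w(u)\to2u-1$. ∎

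### Proof of Theorem 3

**Part (i).** With $x=e^\theta\in(0,1)$, equation (4) reads
$$
I(1-x^k)=r(\theta)\,kx^k\qquad(k\ge1).
$$
Equivalently, $j(u)=I(1-u)/(-u\log u)$ satisfies $j(x^k)=j(x)$ for all $x$ and $k$. Then $j(x^{k/l})=j(x)$ for all positive integers $k,l$, so $j$ is constant by continuity. This gives Pearson's profile, which satisfies (4) with $r(\theta)=-\theta$. Reflection gives Fisher's.

**Part (ii): construction.** Put $t=-\theta$, $x=e^t$ and $Q=1+cx+x^2$. Dots denote derivatives in $t$. The two nontrivial values of the distribution function, and their derivatives, are
$$
u=\frac{x^2}{Q},\qquad v=\frac{x(c+x)}{Q},\qquad \dot u=\frac{x^2(2+cx)}{Q^2},\qquad \dot v=\frac{x(c+2x)}{Q^2}.
$$
Equation (4) becomes
$$
I(u(t))=\frac{\dot u(t)}{\dot v(t)}\,I(v(t)). \tag{A6}
$$
We regard $r=I(v)/\dot v$ as a function of $t$.

Define the increasing function $s$ by $v(s(t))=u(t)$, so that $s(t)<t$. With $\tilde x=e^{s(t)}$, comparing odds and differentiating gives
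$$
\tilde x(c+\tilde x)=\frac{x^2}{1+cx},\qquad \dot s=\frac{2+cx}{1+cx}\cdot\frac{c+\tilde x}{c+2\tilde x}. \tag{A7}
$$
Both factors of $\dot s$ are positive and strictly decreasing, and $\dot s\le2$. Equation (A6) is equivalent to
$$
r(s(t))=r(t)\,\dot s(t). \tag{A8}
$$

Let $t_0=0$ and $t_{j+1}=s(t_j)$. Then $t_j\to-\infty$, $v(t_0)=1-a$ and $v(t_1)=a$. Set
$$
I(y)=y(1-y)+a^2\qquad(a\le y\le1-a).
$$
Extend $I$ to $(0,a)$ by applying (A6) successively on the intervals $[t_{j+1},t_j]$. Extend it to $(1-a,1)$ by $I(1-y)=I(y)$. Since $u(-t)=1-v(t)$, equation (A6) then holds for all real $t$.

At $t=0$ we have $\dot u=\dot v=a=I(a)=I(1-a)$. The extension is therefore continuous, and $r(0)=1$. Differentiating (A6) gives
$$
I'(u)=I'(v)+r\delta,\qquad \delta=\frac{d}{dt}\log\frac{\dot u}{\dot v}=\frac{cx}{2+cx}+\frac{c}{c+2x}. \tag{A9}
$$
At $t=0$, this yields $I'(a-)=-ca+2ca=ca=I'(a+)$. By recursion and symmetry, $I$ is continuously differentiable on $(0,1)$.

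**The function $r$ is nonincreasing on $(-\infty,0]$.** On $[t_1,0]$,
$$
r=(1+2a^2)\frac{c+x}{c+2x}+\frac{a^2}{x(c+2x)}+a^2\,\frac{x(c+x)^2}{c+2x}.
$$
Each term is convex in $x>0$. For the last term, put $y=c+2x>c$ and write the fraction as $(y^2+cy-c^2-c^3/y)/8$.

Moreover, $\dot r=I'(v)-r\ddot v/\dot v$ vanishes at $t=0$, where both terms equal $2a-1$. Thus $r$ is nonincreasing on $[t_1,0]$. Equation (A8) and the monotonicity of $\dot s$ extend this to $(-\infty,0]$.

**Strict concavity.** Put $J(t)=I'(v(t))$, and let $s^j$ denote the $j$th iterate of $s$. For $t\in[t_1,0]$ and $j\ge1$, (A9) gives
$$
J(s^j(t))=\big[1-2v(t)+r(t)\delta(t)\big]+\sum_{i=1}^{j-1}(r\delta)(s^i(t)).
$$
Strict concavity of $I$ therefore follows from two claims:

1. $1-2v+r\delta$ is strictly decreasing on $[t_1,0]$.
2. $(r\delta)\circ s$ is nonincreasing on $(-\infty,0]$.

We have
$$
\dot\delta=\frac{2cx(c^2-4)(1-x^2)}{(2+cx)^2(c+2x)^2}.
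$$
If $c\le2$, then $\dot\delta\le0$ for $t\le0$, and both claims follow at once. Assume from now on that $c>2$.

For Claim 1, it suffices to show that $r\dot\delta<2\dot v$. On $[t_1,0]$ we have $a(1-a)\le v(1-v)\le\dot v$, so $r\le1/(1-a)$. With $y=1-x^2\in[0,1)$,
$$
0<\frac{Q}{2+cx}=1-\frac{y}{2+cx}\le1-ay .
$$
Since $a<1/2$, we have $y(1-ay)^2\le y(1-ay)\le1-a$. Hence
$$
\frac{\dot\delta}{2\dot v}=\frac{c(c^2-4)}{(c+2x)^3}\;y\Big(\frac{Q}{2+cx}\Big)^2<1-a ,
$$
which proves Claim 1.

For Claim 2, by (A7) and (A8) it suffices to show that $\frac{2+cx}{1+cx}\,\delta(s(t))$ is nonincreasing. Its logarithmic derivative is
$$
-\frac{cx}{(1+cx)(2+cx)}+\dot s\,\frac{\dot\delta(s)}{\delta(s)} .
$$
On $(-\infty,0]$, the function $\delta$ increases from the limit $1$, so $\delta(s)\ge1$. By (A7),
$$
\dot s\le\frac{2+cx}{1+cx},\qquad \dot\delta(s)\le\frac{c^2-4}{2c^2}\,c\tilde x\le\frac{c^2-4}{2c^2}\,\frac{x^2}{1+cx}.
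$$
It is thus enough to prove that
$$
(c^2-4)\,\frac{x(2+cx)^2}{1+cx}\le2c^3\qquad(0<x\le1).
$$
The left side increases with $x$. At $x=1$, the inequality is equivalent to $c^4-2c^3+16c+16\ge0$, which holds for $c>2$. This proves Claim 2.

**Endpoints.** By (A8), (A9), $\dot s\le2$ and $0<\delta<2$, both $r$ and $|J|$ are $O(2^j)$ on $[t_{j+1},t_j]$. The points $v_j=v(t_j)$ satisfy $v_{j+1}/v_j=u(t_j)/v(t_j)\to0$. Hence $\sum_j4^jv_j<\infty$, and $I'$ is square-integrable. Also $I(v_j)\le2r(t_j)v_j\to0$. Thus $q=-I'$ is a method with profile $I$, and it is optimal by (A6).

**The classical methods.** As $x\to0$, we have $u\sim x^2$ and $v\sim cx$, and (A6) requires
$$
\frac{I(u)/u}{I(v)/v}=\frac{(2+cx)(c+x)}{c+2x}=2+\Big(c-\frac2c\Big)x+O(x^2).
$$
The left side tends to $1$ for Edgington's and Pearson's profiles, and to $\sqrt2$ for Stouffer's. Fisher's is excluded because it is the reflection of Pearson's and the family is its own reflection.

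For George's profile, $I(y)/y=1-\log y+O(y)$, so we would need
$$
1-2\log x=\big(2+(c-2/c)x\big)(1-\log c-\log x)+O(x).
$$
The constant terms force $\log c=1/2$, while the terms in $x\log x$ force $c=\sqrt2$. These are incompatible. ∎

### Proof of Theorem 4

By Lemma 1, a method is UMP on $\Theta$ exactly when (4) holds with constant $r$. We check the families listed in Theorem 1.

On two points, $D_\theta(0)=F_\theta(0)(1-F_\theta(0))$, so $r$ is constant exactly for Edgington's profile. On three points, (A8) would force $\dot s\equiv1$, contrary to (A7). For geometric families, $r$ is proportional to $|\theta|$ by the proof of Theorem 3. For the discrete normal family, the unique optimal method $q_w$ has $r=1$. ∎
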